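\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}
\usepackage{array}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{{\indent\emph{Proof:}}}{$\hfill\Box$\vspace{.1in}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\Rbar}{\overline{R}}

\begin{document}
\title{The Asymptotic Throughput--Delay Tradeoff of\\ Many Wireless-Powered Relays\\ under Weak Harvesting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a saturated source helped by $M$ identical wireless-powered relays. In each slot a relay either harvests energy or decodes the source. Harvests are bounded and i.i.d.\ over slots and relays, the links to the destination lose packets independently, and relays do not exchange packets. A transmission costs $K$ energy units and a battery holds $N\geq 2K$. We determine the minimum mean delay at a given throughput, over all causal centralized policies, up to a factor $1+o(1)$ as $K\to\infty$. The result is uniform in $M$ and $N$. It covers relayed throughputs that are at least $K^{-1/4}$, bounded away from the limit set by the links, and below the limit set by energy by a relative margin of order $K^{-3}$. The minimum is the delay of a mains-powered relay plus an explicit term that decays exponentially in the number of copies of a packet that the energy budget can pay for. It is attained by a battery-threshold policy that keeps at most one packet at each relay but may store a packet at several relays. When $N/K$ is bounded and $K$ is large, every policy that uses a bounded number of copies, including every single-relay selection rule, has larger end-to-end delay than non-cooperation. In contrast, $O(\log K)$ relays beyond those required by the energy balance suffice to approach the delay of a mains-powered relay.
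\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
\IEEEPARstart{A}{relay} powered by radio waves needs no cable and no battery replacement, but it collects far less energy in a slot than it spends on a transmission. With a time-switching (TS) receiver \cite{nasir}, it must also give up a slot of energy harvesting (EH) whenever it spends a slot on data decoding (DD).

Moradian, Ashtiani and Zhang \cite{maz} formulated the resulting control problem for one relay with a data buffer and a finite battery. They showed that the maximum throughput is attained with finite delay by a relay that keeps at most one packet and decodes only above a battery threshold. They also showed that cooperation reduces delay only if the relay forwards a packet faster than the source would. Their motivation was to improve an existing link by overlaying inexpensive relays on it.

One relay cannot do this when harvesting is weak. Let $c$ be the number of slots needed to harvest the energy of one transmission. A relay forwards only $O(1/c)$ packets per slot, so a useful overlay has order $c$ relays. Moreover, a packet that exhausts its relay's battery in failed attempts waits order $c$ slots for the next attempt. Storing the packet at several relays reduces this risk, but under TS every copy costs harvesting time. We ask how well such a network can perform, and how many relays it takes to replace one mains-powered relay.

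We answer both questions for the $M$-relay version of the model of \cite{maz}, with identical relays, independent harvests and no relay-to-relay transfers. The harvest distribution is fixed and the transmission energy $K$, hence $c$, tends to infinity. Let $a$ be the failure probability of the direct link, $p$ the success probability of a relay transmission, $N\geq 2K$ the battery size and $\lambda$ the relayed throughput. Our contributions are the following.

\begin{itemize}
\item We prove that the minimum mean delay at the relays is
\begin{equation}
(1+o(1))\big[D_0(\lambda)+c\,\Phi(r,N/K)\big].
\label{eq:intro}
\end{equation}
Here $D_0$ is the optimal delay of a mains-powered relay, $r=a(M/\lambda-c/p)$ is the affordable number of copies per packet, and $\Phi$ is the elementary function in \eqref{eq:phi}. This holds uniformly for $r\geq 1+K^{-2}$ and $K^{-1/4}\leq\lambda\leq\bar\lambda$, where $\bar\lambda<\min(a,p)$ is fixed (Theorem~\ref{thm:main}). Throughputs with $r<1$ are infeasible.

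\item The bound is attained by a policy in which only nearly full relays decode and each relay keeps at most one packet. The main difficulty is that energy lost to overflow reduces the affordable number of copies. A network of order $c$ relays must therefore use its batteries just before they fill, while wasting in total a vanishing fraction of the harvest of \emph{one} relay.

\item For a fixed throughput $0<\lambda<\min(a,p)$, a fixed delay target above $D_0(\lambda)$, and $N$ a multiple of $K$, the least number of relays is
\[
\frac{\lambda c}{p}+\frac{\lambda K}{aN}\cdot\frac{\log c}{\log\frac{1}{1-p}}+O(1).
\]
If $N/K$ and the number of copies are bounded, then for large $K$ cooperation increases the end-to-end delay, whatever the number of relays.
\end{itemize}

\subsection{Related works}
The protocol, the delay metric and the single-relay energy balance are taken from \cite{maz}. So is the idea of combining a battery threshold with a one-packet buffer. We do not address the exact single-relay optimum considered there.

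Networks of several wireless-powered relays with storage have mostly been evaluated through the outage probability of particular rules. Battery-aware selection is studied in \cite{lee,krikidis}. In \cite{gu}, all relays above an energy threshold decode and forward jointly. The closest idea to ours is in Butt \emph{et al.} \cite{butt}, where a subset of the best-charged relays decodes. They observe that too large a subset deprives the network of energy. A selection rule for relays with both data and energy buffers is given in \cite{alk}. We know of no earlier delay bound for such networks that holds for all policies and is matched by a policy.

Broadcasting a packet to several relay buffers is a known way to reduce delay when relays have a power supply \cite{oiwa,nomikos}. Redundancy also trades capacity for delay in mobile networks \cite{neely}. Our benchmark $D_0$ comes from a discrete-time version of Naor's admission problem \cite{naor}. Lemma~\ref{lem:conc} adapts the H\"older argument behind Finner's inequality \cite{finner} and the associated read-$k$ tail bound \cite{glss}.

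Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:policy} constructs the policy. Section~\ref{sec:main} combines them, Section~\ref{sec:num} evaluates the formula, and Section~\ref{sec:concl} concludes. Table~\ref{tab:par} lists the main symbols.

\begin{table}[!t]
\centering
\caption{Parameters}
\label{tab:par}
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline
$M$ & Number of relays\\ \hline
$p_S$, $a=1-p_S$ & Success and failure probabilities, direct link\\ \hline
$p$, $z=1-p$ & Success and failure probabilities, relay links\\ \hline
$\Gamma$, $\mu$, $b$ & Harvest in a slot, its mean, its upper bound\\ \hline
$K$, $c=K/\mu$ & Energy and charging time per transmission\\ \hline
$N$, $\kappa=N/K$ & Battery size, in units and in transmissions\\ \hline
$\lambda$ & Relayed throughput\\ \hline
$\Dbar$, $\tau$ & Mean delay at the relays, and end to end\\ \hline
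$r$ & Affordable number of copies per packet\\ \hline
\end{tabular}
\end{table}

\section{System Model}
\label{sec:model}
\subsection{Network scenario}
A source S, which always has a packet to send, communicates with a destination D with the help of $M$ relays. Each slot has two subslots. Each relay has an unlimited data buffer, initially empty, and a battery of integer size $N\geq 2K$, initially full.

\emph{First subslot}: Before the slot, every relay is put in the EH mode or the DD mode. Node S then transmits, and D decodes with probability $p_S\in(0,1)$. In slot $t$, relay $i$ is offered $\Gamma_{i,t}$ energy units. It takes them if it is in the EH mode, and any excess over $N$ is lost. The $\Gamma_{i,t}$ are i.i.d.\ on $\{0,\dots,b\}$ with mean $\mu>0$.

Relays in the DD mode decode S without error. If D fails and some relay is in the DD mode, the packet is \emph{admitted}: all relays in the DD mode store it, and S discards it. These relays are its \emph{holders}. If D fails and no relay decodes, S repeats the packet in the next slot.

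\emph{Second subslot}: At most one relay transmits one of its packets. This \emph{attempt} costs $K$ units, where $K$ is an integer, and succeeds with probability $p\in(0,1)$. After a success, all copies are deleted. Relays neither decode nor harvest in this subslot.

Link outcomes are independent of one another and of the harvests. As in \cite{maz}, decoding and acknowledgments consume no stored energy. A \emph{policy} chooses all modes and transmissions. It may be randomized, may use the entire past of the network, including the offered harvests, may idle, and may serve packets in any order. We write $a=1-p_S$, $z=1-p$, $c=K/\mu$ and $\kappa=N/K$.

We attach to each admitted packet the number $G$ of attempts it will need. These numbers are i.i.d.\ with $\Pr\{G>j\}=z^j$, and the policy does not know them in advance.

\subsection{Throughput and average transmission delay}
A packet admitted in slot $s$ and delivered in slot $s+W$ spends $W+\frac12$ slots at the relays. Let $q_t$ be the number of distinct packets at the relays at the start of slot $t$. Let $A(T)$ be the number of packets admitted in the first $T$ slots, and $C(T)$ their total number of copies. For a policy $\pi$, define
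\begin{align*}
\lambda(\pi)&=\liminf_{T\to\infty}\frac{\E A(T)}{T},\qquad
\Rbar(\pi)=\limsup_{T\to\infty}\frac{\E C(T)}{\E A(T)},\\
\Dbar(\pi)&=\frac12+\limsup_{T\to\infty}\frac{\sum_{t\leq T}\E q_t}{\E A(T)},
\end{align*}
the last two when $\lambda(\pi)>0$. The total throughput is $p_S+\lambda(\pi)$. Following \cite{maz}, the end-to-end transmission delay is
\begin{equation}
\tau(\pi)=\frac{1+\lambda(\pi)\Dbar(\pi)}{p_S+\lambda(\pi)},
\label{eq:tau}
\end{equation}
and non-cooperation has $\tau=1/p_S$. The tradeoff we seek is
\[
D^*(M,N,\lambda)=\inf\{\Dbar(\pi):\lambda(\pi)\geq\lambda\}.
\]
We parametrize it by the number $r$ defined by
\begin{equation}
M=\lambda\Big(\frac{c}{p}+\frac{r}{a}\Big).
\label{eq:r}
\end{equation}
At $r=1$, $\lambda$ is $M$ times the maximum relayed throughput of one relay found in \cite[Prop.~1]{maz}.

\subsection{The two components of delay}
\label{sec:comp}
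\emph{Waiting for the channel.} Consider one relay with unlimited energy. It transmits whenever it has a packet, and it decodes exactly when $q_t<B$. Put $u=az$, $v=(1-a)p$ and $\xi=u/v$. For $B\geq1$, $q_t$ is a birth--death chain with stationary law
\[
x_j\propto\xi^j\quad(0\leq j<B),\qquad x_B\propto(1-a)\xi^B.
\]
Its throughput is $\lambda_B=a(1-x_B)$ and its mean queue length is $Q_B=\sum_j jx_j$. For $B=0$ both are zero. Direct calculation gives $\lambda_B\to\min(a,p)$ as $B\to\infty$. Let $Q(\cdot)$ be the lower convex envelope of the points $(\lambda_B,Q_B)$, $B\geq 0$, and put
\begin{equation}
D_0(\lambda)=\frac12+\frac{Q(\lambda)}{\lambda},\qquad 0<\lambda<\min(a,p).
\label{eq:d0}
\end{equation}
Since $Q$ is convex and $Q(0)=0$, $D_0$ is continuous and nondecreasing. We extend it to $0$ by continuity.

\emph{Waiting for energy.} Suppose that $R$ holders take turns and each has energy for $x\geq1$ attempts. The busiest one needs energy for $\lceil G/R\rceil$ attempts. Its mean shortfall is
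\begin{align}
\Phi(R,x)&=\E\big(\lceil G/R\rceil-x\big)^+=\int_x^\infty z^{R\lfloor s\rfloor}\,ds\nonumber\\
&=z^{R\lfloor x\rfloor}\Big(\lfloor x\rfloor+1-x+\frac{z^R}{1-z^R}\Big).
\label{eq:phi}
\end{align}
For noninteger $r>1$, we define $\Phi(r,x)$ by linear interpolation between consecutive integers $R$. The integral shows that $\Phi$ is decreasing in both arguments and convex in the first.

\begin{lemma}
\label{lem:phi}
For integers $R\geq1$, and for $x\geq1$ and $0\leq\eta\leq\frac12$,
\begin{align}
z^{R\lfloor x\rfloor}&\leq c^{-1/2}\big(1+c\Phi(R,x+\eta)\big),\label{eq:p1}\\
1+c\Phi(R,x)&\leq(1+\eta\sqrt c)\big(1+c\Phi(R,x+\eta)\big).\label{eq:p2}
\end{align}
\end{lemma}
\begin{proof}
Put $y=z^{R\lfloor x\rfloor}$. On $[x+\eta,x+1]$ we have $\lfloor s\rfloor\leq2\lfloor x\rfloor$, so $\Phi(R,x+\eta)\geq y^2/2$. The inequality $\sqrt c\,y\leq(1+cy^2)/2$ now gives \eqref{eq:p1}. Combining it with $\Phi(R,x)\leq\Phi(R,x+\eta)+\eta y$ gives \eqref{eq:p2}.
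\end{proof}

Throughout, $p_S$, $p$, the law of $\Gamma$ and a positive number $\bar\lambda<\min(a,p)$ are fixed, and $K\to\infty$. A probability is \emph{negligible} if it is $O(K^{-j})$ for every $j$. Put
\[
\epsilon=K^{-0.1},\qquad \ell=\lceil K^{0.2}\rceil.
\]
If $S_t$ is the sum of the first $t$ terms of a sequence of harvests, Hoeffding's inequality gives
\begin{multline}
\Pr\{|S_t-\mu t|>\mu(\epsilon t+\ell)\text{ for some }t\}\\
\leq\sum_{t\geq1}2e^{-2\mu^2(\epsilon^2t+2\epsilon\ell)/b^2},
\label{eq:dev}
\end{multline}
which is negligible.

\section{A Lower Bound for All Policies}
\label{sec:lower}
We first bound the number of copies. We then show that the two components of delay must add.

\begin{lemma}
\label{lem:budget}
If $\lambda(\pi)\geq\lambda>0$ and $\Dbar(\pi)<\infty$, then $\lambda\leq\min(a,p)$ and $1\leq\Rbar(\pi)\leq r$.
\end{lemma}
\begin{proof}
Since $q_t$ grows by at most one per slot, $(\E q_T)^2/2\leq\sum_{t\leq T}\E q_t=O(T)$. The expected number of relay deliveries in $T$ slots is therefore $\E A(T)-o(T)$, and the expected number of attempts is $\E A(T)/p-o(T)$. This gives $\lambda\leq p$, and $\lambda\leq a$ is clear.

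Modes are chosen before the outcomes of the slot are known. Hence the relays spend, in expectation, $\E C(T)/a$ slots in the DD mode and collect at most $\mu(MT-\E C(T)/a)$ units. Energy conservation gives
\[
\frac cp\,\E A(T)+\frac1a\,\E C(T)\leq MT+o(T).
\]
Dividing by $\E A(T)$ yields $\Rbar(\pi)\leq r$. Finally, $C(T)\geq A(T)$.
\end{proof}

Fix $\lambda\in(0,\bar\lambda]$. Let $\beta\geq0$ be a subgradient of $Q$ at $\lambda$, and put $\omega=\beta\lambda-Q(\lambda)$. Then
\begin{equation}
\omega\geq\beta\lambda_B-Q_B\quad\text{for all }B\geq0.
\label{eq:support}
\end{equation}
In particular $\omega\geq0$. Also, $\beta$ is at most the right derivative $\bar\beta$ of $Q$ at $\bar\lambda$. The next lemma is proved in Appendix~\ref{app:pot}.

\begin{lemma}
\label{lem:pot}
Put $C_0=\bar\beta+1/a$. There are numbers $\Delta_q\in[0,C_0]$, with $\Delta_0=0$, such that for all $q\geq0$,
\begin{align}
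p\Delta_q&\leq\omega+q,\label{eq:i}\\
a\beta-u\Delta_{q+1}+v\Delta_q&\leq\omega+q.\label{eq:ii}
\end{align}
\end{lemma}

\begin{proposition}
\label{pro:lower}
Let $0<\lambda\leq\bar\lambda$. Every policy with $\lambda(\pi)\geq\lambda$ satisfies
\[
\Dbar(\pi)\geq(1-o(1))\big[D_0(\lambda)+c\,\Phi(\Rbar(\pi),\kappa)\big],
\]
where the $o(1)$ does not depend on $M$, $N$, $\lambda$ or $\pi$.
\end{proposition}
\begin{proof}
A packet admitted in slot $s$ is \emph{young} up to slot $s+\ell$ and \emph{old} afterwards. Let $y_t\leq\ell$ be the number of young packets counted in $q_t$. We bound $y_t$ and $q_t-y_t$ separately.

\emph{Young packets.} Let $h(q)=-\sum_{j\leq q}\Delta_j$. Let $\alpha_t$ indicate an admission in slot $t$. Let $\chi_t$ indicate that an undelivered packet becomes old at the end of slot $t$. Conditionally on the past and on the modes in slot $t$,
\begin{equation}
\E\big[\beta\alpha_t+h(y_{t+1})-h(y_t)-C_0\chi_t\big]\leq\omega+y_t.
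\label{eq:drift}
\end{equation}
Indeed, the ageing of a packet raises $h$ by at most $C_0$, so we may ignore it together with the term $C_0\chi_t$. Since $h$ is nonincreasing, what remains is largest if a young packet is transmitted whenever one exists. In that case \eqref{eq:drift} is \eqref{eq:i} if no relay decodes and \eqref{eq:ii} otherwise.

A packet that becomes old has been counted in $y_t$ for $\ell$ slots, so $\sum_{t\leq T}\chi_t\leq\ell^{-1}\sum_{t\leq T}y_t$. Summing \eqref{eq:drift} gives
\[
\Big(1+\frac{C_0}{\ell}\Big)\sum_{t\leq T}\E y_t\geq\beta\,\E A(T)-\omega T-C_0\ell.
\]
As $\beta-\omega/\lambda=D_0(\lambda)-\frac12$, we obtain
\begin{equation}
\liminf_{T\to\infty}\frac{\sum_{t\leq T}\E y_t}{\E A(T)}\geq\frac{D_0(\lambda)-\frac12}{1+C_0/\ell}.
\label{eq:young}
\end{equation}

\emph{Old packets.} A packet is counted as old in $(W-\ell)^+$ slots. Condition on the history up to its admission in slot $s$, and suppose it has $R\leq K$ holders. By \eqref{eq:dev}, outside an event of negligible probability, every holder is offered at most $\mu((1+\epsilon)t+\ell)$ units in slots $s+1,\dots,s+t$, for all $t$. By the end of slot $s+t$, each holder can then have made at most
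\[
k_t=\big\lfloor\kappa+((1+\epsilon)t+\ell)/c\big\rfloor
\]
attempts for this packet. Since $G$ is independent of the offered energy,
\begin{equation}
\Pr\{W>t\}\geq(1-o(1))\,z^{Rk_t}.
\label{eq:tail}
\end{equation}
Sum over $t\geq\ell$, bound the sum below by an integral, and apply \eqref{eq:p2} with $\eta=3\ell/c$. This gives
\begin{align}
\E(W-\ell)^+&\geq(1-o(1))\frac{c}{1+\epsilon}\,\Phi(R,\kappa+3\ell/c)\nonumber\\
&\geq(1-o(1))\,c\,\Phi(R,\kappa)-o(1).
\label{eq:old}
\end{align}
For $R>K$ the final bound is trivial, because $c\Phi(K,2)=o(1)$.

For fixed $K$, $M$ and $N$, the sum of \eqref{eq:tail} can be truncated at a finite $t$ with arbitrarily small loss, for all $R\leq M$. Thus the end of the horizon has no effect as $T\to\infty$. Summing \eqref{eq:old} over packets and using Jensen's inequality in $R$ gives
\begin{multline*}
\liminf_{T\to\infty}\frac{\sum_{t\leq T}\E(q_t-y_t)}{\E A(T)}\\
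\geq(1-o(1))\,c\,\Phi(\Rbar(\pi),\kappa)-o(1).
\end{multline*}
Add this to \eqref{eq:young}. The additive $o(1)$ is absorbed because $D_0\geq\frac12$.
\end{proof}

\section{An Asymptotically Optimal Threshold Policy}
\label{sec:policy}
In this section we fix $\zeta>0$ and a sequence of instances with $K\to\infty$ such that
\begin{equation}
K^{-1/4}\leq\lambda\leq\bar\lambda,\qquad r\geq1+K^{-2},\qquad\lambda\to\lambda_\infty.
\label{eq:seq}
\end{equation}
All statements are for large $K$. Constants may depend on $\zeta$ and $\lambda_\infty$.

\subsection{Description of the policy}
The policy makes $\rho$ copies per packet on average and uses only $M'$ of the relays, where
\begin{align*}
\rho&=\min\big\{r-K^{-2},\ \lceil\log K/\log(1/z)\rceil\big\}\geq1,\\
M'&=\big\lceil\lambda\big(c/p+(\rho+K^{-2})/a\big)\big\rceil\leq M.
\end{align*}
Put $\lambda'=M'/(c/p+\rho/a)$. Then $M'=O(K)$ and
\begin{equation}
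\lambda\big(1+\Omega(K^{-3})\big)\leq\lambda'\leq\lambda+O(K^{-1}).
\label{eq:lamp}
\end{equation}
The function $\Phi(\cdot,\kappa)$ is Lipschitz with constant $\Phi(1,2)$. If the second term attains the minimum defining $\rho$, then $\Phi(\rho,\kappa)=O(K^{-2})$. In both cases,
\begin{equation}
c\,\Phi(\rho,\kappa)\leq c\,\Phi(r,\kappa)+o(1).
\label{eq:rho}
\end{equation}

\emph{Reference run.} Start the mains-powered relay of Section~\ref{sec:comp} empty, with a threshold $B$ drawn from a finitely supported law. Run it for $n_0$ slots, and then let it transmit without decoding until it is empty. Let $U$ be the total duration, $A$ the number of admitted packets, and $V$ the sum of their values of $W$.

Choose the law of $B$ to approximate $Q$ at a point slightly above $\lambda_\infty$, and take $n_0$ large. By the ergodic theorem and the continuity of $D_0$, we can ensure that
\begin{equation}
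\lambda_+:=\frac{\E A}{\E U}>\lambda_\infty,\qquad \frac12+\frac{\E V}{\E A}\leq D_0(\lambda_\infty)+\zeta.
\label{eq:ref}
\end{equation}
This run does not depend on $K$, and $U$ has an exponential tail. It makes $\E A/p$ attempts on average, and its first slot has no attempt with positive probability. Hence $\lambda_+<p$. Fix $\delta\in(0,1)$ such that $(1+\delta)\lambda'\leq(1-\delta)\lambda_+$ for large $K$, and put
\begin{gather*}
m=n_0\lceil\rho\rceil=O(\log K),\qquad L=\lceil K^{0.3}\rceil,\qquad T_0=K^7,\\
w=\lceil K^{0.4}\rceil,\qquad e_{th}=N-w,\qquad n=\lfloor e_{th}/K\rfloor\geq1.
\end{gather*}

The policy operates in i.i.d.\ epochs. An epoch starts with full batteries and no packets. It consists of a working phase of at most $T_0$ slots and a closing phase. A relay is in the EH mode unless the following rules say otherwise.

\emph{Levels.} Relay $i$ independently draws an activation slot $s_i\geq1$ and an offset $o_i\in\{0,\dots,b-1\}$ from the law in Lemma~\ref{lem:clock}. At the start of slot $s_i$ it is given the \emph{level} $e_{th}+o_i$. The level is a counter that then rises by the offered energy in each EH slot and falls by $K$ at each attempt. The working phase is \emph{aborted} if a level would leave $[0,N]$. Until then, the level never exceeds the true battery content, so every attempt is feasible.

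\emph{Pool.} An activated relay outside the \emph{pool} enters it at the start of a slot if it holds no packet and its level is at least $e_{th}$. Whenever no session is running and the pool has at least $m$ members, a \emph{session} starts with the $m$ members that entered earliest. Ties are broken by index. At the end of the session, the participants that transmitted leave the pool. The others keep their places.

\emph{Session.} The participants are ordered uniformly at random and split into $n_0$ groups of size $\lceil\rho\rceil$. Together they imitate one reference run. If the reference relay decodes in its $j$th slot, then the first $R_j$ members of group $j$ decode. The $R_j$ are i.i.d.\ on $\{\lfloor\rho\rfloor,\lceil\rho\rceil\}$ with mean $\rho$.

The $R$ holders of a packet transmit it in turn. \emph{Round} $j$ consists of attempts $(j-1)R+1,\dots,jR$, or of those among them that are needed. Attempts in rounds $1,\dots,n$ are \emph{prompt}: they are made when the reference relay would make them. If they all fail, the packet is \emph{parked}. The reference run then completes that packet with simulated coin flips, which use neither energy nor the channel.

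\emph{Late attempts.} For a parked packet admitted in slot $s$, round $j>n$ is released at the start of slot $s+t_j$, where
\begin{equation}
t_j=\big\lceil(1+2\epsilon)(jK-e_{th})/\mu\big\rceil+L.
\label{eq:tj}
\end{equation}
Released attempts are made, in order of release, in the slots that have no prompt attempt.

\emph{Closing phase.} After slot $T_0$, or after an abort, decoding stops. The remaining packets are delivered one at a time, each by one holder that transmits whenever it has the energy. The relays then harvest until all batteries are full.

A participant decodes at most once in a session, and every holder of a parked packet has transmitted. Hence every session starts with empty participants, and no relay ever holds two packets. In particular, $q_t\leq M'$.

\subsection{The flow of relays into the pool}
Overflow would occur if too many relays reached $e_{th}$ together. It would also occur if too few did, since sessions would then not start. To exclude both, we describe the entry times of a relay in terms of its own data only.

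Let $\sigma_k$ collect the randomness of the $k$th session: the ordering, $B$, the $R_j$, the direct-link outcomes, the numbers $G$ of its packets and the simulated coin flips. The $\sigma_k$ are i.i.d. Give each relay an independent i.i.d.\ sequence of harvests, from which it reads one term in each EH slot after activation. This does not change the law of the process. Let $\mathcal F_k$ be generated by all activation data, all harvest sequences and $\sigma_1,\dots,\sigma_k$. Whether session $k$ starts, and who takes part in it, is determined by $\mathcal F_{k-1}$.

The \emph{mark} of a participant is the pair $(\iota,g)$ that $\sigma_k$ prescribes for it. Here $\iota\in\{0,1\}$ is its number of DD slots and $g$ is its total number of prompt and late attempts. Marks are assigned in full even if the working phase ends first. Let $Y\geq A$ be the number of participants with $g\geq1$.

Because the ordering is uniform, the mark of each participant has one fixed law, conditionally on $\mathcal F_{k-1}$. A decoding slot admits a packet with probability $a$, independently of its $R_j$ and of the packet's $G$. Therefore
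\begin{equation}
\E\iota=\frac{\rho\,\E A}{am},\quad \E g=\frac{\E A}{pm},\quad\Pr\{g\geq1\}=\frac{\E Y}{m}.
\label{eq:marks}
\end{equation}
List the marks that relay $i$ receives, and extend the list by fresh independent marks with the same law.

We now define the \emph{clock} of relay $i$. It first ticks at $s_i$, with offset $o_i$. After a tick at $t$ with offset $o$, read marks up to and including the first one with $g\geq1$. Let $g^*$ be that value and $I$ the sum of the values of $\iota$ read. Then read harvests until their sum $S$ satisfies $o+S\geq g^*K$, and let $I'$ be their number. The next tick is at $t+I+I'$, with offset $o+S-g^*K\in\{0,\dots,b-1\}$. Ticks are at least $(K-b)/b>L$ slots apart. Put
\[
\nu=\lambda'\,\E Y/\E A\geq\lambda.
\]

\begin{lemma}
\label{lem:clock}
There is a law of $(s_i,o_i)$ under which a clock driven by independent marks and harvests ticks in each slot $t\geq1$ with probability $\nu/M'$.
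\end{lemma}
\begin{proof}
The offsets form a finite Markov chain. Let $\psi$ be a stationary law. Start one cycle from $\psi$, and let $\Theta$ be its length and $o'$ its final offset. The initial and final offsets have the same mean, so Wald's identity gives $\mu\E I'=K\E g^*$. By \eqref{eq:marks},
\[
\E\Theta=\frac{\E\iota+c\,\E g}{\Pr\{g\geq1\}}=\frac{\E A}{\E Y}\Big(\frac\rho a+\frac cp\Big)=\frac{M'}{\nu}.
\]
Take $\Pr\{s_i=t,o_i=x\}=\Pr\{\Theta\geq t,o'=x\}/\E\Theta$. We claim that a tick at $t$ with offset $x$ has probability $\psi(x)/\E\Theta$. By induction on $t$, conditioning on the previous tick, this probability is
\[
\frac{\Pr\{\Theta\geq t,o'=x\}+\sum_{s=1}^{t-1}\Pr\{\Theta=t-s,o'=x\}}{\E\Theta},
\]
and the numerator equals $\psi(x)$.
\end{proof}

In the network, the clocks are dependent, because relays share sessions and the participants are chosen adaptively. However, each session affects only $m$ clocks. This yields the next lemma, proved in Appendix~\ref{app:conc}. A \emph{window} is a set of $L$ consecutive slots.

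\begin{lemma}
\label{lem:conc}
Under the policy, the expected total number of ticks in each slot is $\nu$. The total number $Z$ of ticks in any fixed window satisfies
\[
\Pr\{|Z-\nu L|>\delta\nu L\}\leq2\exp\big(-\delta^2\nu L/(3m)\big).
\]
\end{lemma}

Put $\Lambda=\lceil\log^3K\rceil$. For a session, let $X_0$ be its number of prompt attempts. For $j>n$, let $X_j$ be the number of round-$j$ attempts of its packets. Then
\begin{equation}
\E X_0+\sum_{j>n}\E X_j=\E A/p.
\label{eq:X}
\end{equation}
Let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item[(E1)] In $\sigma_1,\dots,\sigma_{T_0}$, every $U$ and every $G$ is at most $\Lambda$.
\item[(E2)] Over every block of at most $L+1$ consecutive $\sigma_k$ starting at an index at most $T_0$, the sums of $U$, $Y$, $X_0$ and each $X_j$ with $n<j\leq\Lambda$ are within $\ell$ of their means.
\item[(E3)] In every harvest sequence, every block of $t$ terms starting at an index at most $T_0$ has a sum within $\mu(\epsilon t+\ell)$ of $\mu t$.
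\item[(E4)] No relay has $\Lambda$ consecutive marks with $g=0$ among its first $T_0$ marks.
\item[(E5)] Every window in $[1,T_0]$ contains between $(1-\delta)\nu L$ and $(1+\delta)\nu L$ ticks.
\end{enumerate}

The probability that $\mathcal E$ fails is negligible, by a union bound over polynomially many events. For (E1), $U$ and $G$ have exponential tails. For (E2), we have $Y\leq m$, $X_0\leq U$ and $X_j\leq m$ for $j>n$, so Bernstein's inequality gives $\exp(-\Omega(\ell^2/(Lm^2)))$ for each sum. For (E3), use \eqref{eq:dev}. For (E4), each successive mark has $g\geq1$ with conditional probability $\Omega(1/\log K)$. For (E5), use Lemma~\ref{lem:conc} and $\nu L\geq K^{0.05}$.

\begin{lemma}
\label{lem:good}
On $\mathcal E$, the working phase is not aborted, and during it each relay enters the pool exactly at the ticks of its clock. No late attempt is still pending in this phase $L$ slots after its release.
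\end{lemma}
\begin{proof}
We use induction on time. Suppose that the first two assertions hold before slot $t$. Steps 1 and 2 concern windows that end before $t$. Step 3 extends the two assertions to slot $t$. The last assertion follows from Step 1.

\emph{Step 1: the channel.} If $k$ sessions meet a window, then (E1) and (E2) give $k\,\E U-\ell\leq L+2\Lambda$. Thus $k\leq L/\E U+O(\ell)$. The round-$j$ attempts released in a window belong to packets admitted in the window shifted back by $t_j$. Apply (E2) to the original window and to each shifted window, and use \eqref{eq:X}. The number of prompt attempts in a window plus the number of attempts released in it is at most
\[
\frac{L}{\E U}\cdot\frac{\E A}{p}+O(\ell\Lambda)=\frac{\lambda_+}{p}L+o(L)<L.
\]
No attempt is pending in a slot without a transmission. So the first $L$ slots of a maximal run of slots with transmissions would contain only attempts counted above, which is impossible. Hence every window has a slot without a transmission, and every late attempt is made within $L$ slots of its release.

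\emph{Step 2: the pool.} We claim that every window has a slot in which the pool has fewer than $m$ members. Otherwise, consider the first $L$ slots of a maximal run of slots with at least $m$ members. Sessions run back to back from the first of these slots. If $k$ of them are completed in the window, (E2) gives $(k+1)\E U+\ell\geq L$. With $\nu_+=\E Y/\E U\geq\lambda_+$, the number of departures from the pool is at least
\[
k\,\E Y-\ell\geq\nu_+L-O(m\ell).
\]
By (E5) and the choice of $\delta$, it is also at most
\[
m+(1+\delta)\nu L\leq m+(1-\delta)\nu_+L.
\]
Since $m\ell=o(L)$, this is a contradiction.

Next, a session starts in any $2L$ consecutive slots. Otherwise no session would run in the last $L$ of them, by (E1), although more than $m$ relays enter in those slots, by (E5).

Within $L$ slots of its entry, a relay has therefore either left the pool or become one of its $m$ earliest members. From then on it joins every session until it leaves. By (E4), this takes at most $\Lambda$ sessions. No stay in the pool thus exceeds $H=4L\Lambda$ slots. Note that $b(H+1)\leq w$.

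\emph{Step 3: the levels.} A relay enters the pool with level below $e_{th}+b$. By Step 2, its level in the pool is at most $e_{th}+b(H+1)\leq N$. When it stores a packet, in slot $s$ say, its level is at least $e_{th}\geq nK$. This pays for its prompt attempts.

If the packet is parked, the relay harvests in every slot from $s+1$ until the delivery. By (E3), \eqref{eq:tj} and $(1-\epsilon)(1+2\epsilon)\geq1$, its harvest up to slot $s+t_j$ is at least
\[
\mu\big((1-\epsilon)t_j-\ell\big)\geq jK-e_{th}.
\]
This pays for its $j$th attempt, so the level does not become negative.

Between the end of round $j-1$ and the end of round $j>n$, the relay has made at least $j-1$ attempts. By Step 1, at most $t_j+L$ slots have passed since $s$. As $j\leq\Lambda$, (E3) bounds its harvest in that time by $jK-e_{th}+O(\epsilon\Lambda K)$. Its level is therefore at most
\[
N+jK-e_{th}+o(K)-(j-1)K=K+o(K)<e_{th},
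\]
where we used $N\geq2K$. An empty relay outside the pool enters it as soon as its level reaches $e_{th}$, so its level also stays at most $N$. Hence there is no abort in slot $t$.

Finally, consider a relay whose latest entry had offset $o$. Let $S$ be its harvest since then, and let $g^*$ be as in the current cycle of its clock. The quantity $e_{th}+o+S-g^*K$ is nondecreasing in time. It is at most the level, and equals the level once the $g^*$ attempts are made. It is below $e_{th}$ while the relay is in the pool, because $o+S\leq w<K$. It is also below $e_{th}$ while the relay holds a parked packet, by the last display.

So the relay re-enters exactly when $o+S\geq g^*K$ first holds at the start of a slot. By then it has spent $I$ slots in the DD mode and $I'$ slots in the EH mode. This is the next tick of its clock.
\end{proof}

\subsection{Throughput and delay of the policy}
\begin{proposition}
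\label{pro:upper}
Along any sequence satisfying \eqref{eq:seq}, the policy has $\lambda(\pi)\geq\lambda$ for large $K$, and
\[
\Dbar(\pi)\leq(1+o(1))\big[D_0(\lambda)+\zeta+c\,\Phi(r,\kappa)\big].
\]
\end{proposition}
\begin{proof}
By the renewal--reward theorem, it suffices to consider one epoch.

\emph{Closing phase.} Let $G_{\max}$ be the largest $G$ in $\sigma_1,\dots,\sigma_{T_0}$, so that $\E G_{\max}=O(\log K)$. At most $M'$ packets remain, and each attempt needs $O(K)$ slots of charging on average. Since its latest entry, a relay has transmitted at most one distinct packet. After the deliveries it therefore lacks at most $w+KG_{\max}$ units. Adding all these waiting times, the closing phase has mean length $O(K^3)$.

\emph{Throughput.} Let $J\leq T_0$ be the number of sessions started. As $\{J\geq k\}\in\mathcal F_{k-1}$, Wald's identity applies to sums over these sessions. On $\mathcal E$, Lemma~\ref{lem:good} shows that $\sum_{k\leq J}Y_k$ is at least the number of ticks in $[1,T_0]$ minus $M'$. The number of ticks has mean $\nu T_0$ and is at most $M'T_0$. Thus $\E Y\,\E J\geq\nu T_0-O(K)$, and so
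\begin{equation}
\E A\,\E J\geq\lambda'T_0-O(K).
\label{eq:J}
\end{equation}
Only the last session can be interrupted, so an epoch admits at least $\E A\,\E J-n_0$ packets on average. By \eqref{eq:lamp},
\[
\lambda(\pi)\geq\frac{\lambda'T_0-O(K)}{T_0+O(K^3)}=\lambda'\big(1-O(K^{-4})\big)\geq\lambda.
\]

\emph{Delay.} Since $q_t\leq M'$, the closing phase and the complement of $\mathcal E$ contribute $O(K^4)$ to $\E\sum_tq_t$. Consider the working phase on $\mathcal E$. A packet with $G\leq nR$ contributes at most its value of $W$ in the reference run. By Lemma~\ref{lem:good}, any other packet contributes at most $t_j+L$, where $j=\lceil G/R\rceil$.

These bounds depend only on the $\sigma_k$ of the packet's session. By \eqref{eq:phi} and \eqref{eq:tj}, their sum over a session has mean at most $\E V+F\,\E A$, where
\[
F=(1+2\epsilon)\,c\,\Phi(\rho,e_{th}/K)+(2L+1)\,\E z^{nR_1}.
\]
Apply Lemma~\ref{lem:phi} with $x=e_{th}/K$ and $\eta=w/K$, and average over $R_1$. Since $w$ and $L$ are $o(\sqrt c)$,
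\[
F\leq(1+o(1))\,c\,\Phi(\rho,\kappa)+o(1).
\]
Wald's identity now gives
\[
\Dbar(\pi)\leq\frac12+\frac{\E J\,(\E V+F\,\E A)+O(K^4)}{\E A\,\E J-n_0}.
\]
By \eqref{eq:J}, the denominator is $\Omega(K^6)$. The claim follows from \eqref{eq:rho}, \eqref{eq:ref} and $D_0(\lambda)\to D_0(\lambda_\infty)$.
\end{proof}

\section{The Optimal Tradeoff}
\label{sec:main}
\begin{theorem}
\label{thm:main}
In the model of Section~\ref{sec:model}, fix $p_S,p\in(0,1)$, the harvest distribution and $\bar\lambda<\min(a,p)$. Define $r$ by \eqref{eq:r}. If $r<1$, then $D^*(M,N,\lambda)=\infty$. As $K\to\infty$,
\[
D^*(M,N,\lambda)=(1+o(1))\big[D_0(\lambda)+c\,\Phi(r,N/K)\big]
\]
uniformly over all $M$, all $N\geq2K$ and all $\lambda\in[K^{-1/4},\bar\lambda]$ with $r\geq1+K^{-2}$. The same formula holds if each relay can store only one packet.
\end{theorem}
\begin{proof}
The first assertion is Lemma~\ref{lem:budget}. The lower bound follows from Proposition~\ref{pro:lower}, Lemma~\ref{lem:budget} and the monotonicity of $\Phi$.

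Suppose that the uniform upper bound fails. Then, along some sequence of instances with $K\to\infty$, the ratio of $D^*$ to the bracket exceeds $1+3\zeta$ for some $\zeta>0$. Pass to a subsequence on which $\lambda$ converges. Since the bracket is at least $\frac12$, this contradicts Proposition~\ref{pro:upper}. The policy used there keeps at most one packet per relay.
\end{proof}

\begin{remark}
The condition on $r$ excludes only a fraction $O(K^{-3})$ of the throughput range allowed by energy. Some lower limit on $\lambda$ is necessary: for fixed $M$, $r$ grows without bound as $\lambda\to0$, whereas a packet has at most $M$ copies. We do not claim that $K^{-1/4}$ is the best limit.
\end{remark}

The first consequence is the size of an overlay that replaces a mains-powered relay.

\begin{corollary}
\label{cor:number}
Fix $0<\lambda<\min(a,p)$ and $d>D_0(\lambda)$. Let $N=\kappa K$, where the integer $\kappa\geq2$ may depend on $K$. The least $M$ for which some policy has $\lambda(\pi)\geq\lambda$ and $\Dbar(\pi)\leq d$ is
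\[
\frac{\lambda c}{p}+\frac{\lambda}{a}\cdot\frac{\log c}{\kappa\log(1/z)}+O(1).
\]
\end{corollary}
\begin{proof}
Put $r_0=\log c/(\kappa\log(1/z))$. By \eqref{eq:phi},
\[
z^{\kappa(r-r_0+1)}\leq c\,\Phi(r,\kappa)\leq z^{\kappa(r-r_0-1)}/p.
\]
For large $K$, Lemma~\ref{lem:budget} and Proposition~\ref{pro:lower} force $c\Phi(r,\kappa)\leq2d$. Hence $r\geq r_0-O(1)$. Conversely, if $r-r_0$ exceeds a large enough constant, then $c\Phi(r,\kappa)\leq(d-D_0(\lambda))/2$, and Theorem~\ref{thm:main} gives $D^*<d$. Substitute in \eqref{eq:r}.
\end{proof}

The next two results concern the end-to-end delay $\tau$, which is the objective in \cite{maz}. They show that the value of the overlay depends on replication.

\begin{corollary}
\label{cor:select}
Fix an integer $R_0\geq1$ and $\kappa_0\geq2$. For all large $K$, every $M$ and every $N\in[2K,\kappa_0K]$, each policy with $\lambda(\pi)>0$ and $\Rbar(\pi)\leq R_0$ has $\tau(\pi)>1/p_S$. In particular, this holds for every rule that selects a single relay to decode.
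\end{corollary}
\begin{proof}
Apply Proposition~\ref{pro:lower} with $\lambda=\min\{\lambda(\pi),\bar\lambda\}$. It gives $\Dbar(\pi)\geq(1-o(1))c\Phi(R_0,\kappa_0)$, which exceeds $1/p_S$ for large $K$. Now use \eqref{eq:tau}.
\end{proof}

\begin{corollary}
\label{cor:tau}
Let $N\geq2K$ and $M/c\to x\in(0,\infty]$. The infimum of $\tau$ over all policies converges to
\[
\tau_0=\inf_{0\leq\lambda<\min(a,p,px)}\frac{1+\lambda D_0(\lambda)}{p_S+\lambda}.
\]
\end{corollary}
\begin{proof}
The value at $\lambda=0$ is attained by non-cooperation. A positive $\lambda$ improves on it only if $D_0(\lambda)<1/p_S$. For such a fixed $\lambda$ in the range, $r=\Omega(c)$ and $c\Phi(r,\kappa)\to0$. Theorem~\ref{thm:main} gives policies with $\lambda(\pi)\geq\lambda$ and $\Dbar(\pi)\leq D_0(\lambda)+o(1)$. Since \eqref{eq:tau} decreases in $\lambda(\pi)$ when $\Dbar(\pi)<1/p_S$, the upper bound follows.

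Conversely, take nearly optimal policies and a subsequence on which $\lambda(\pi)\to\lambda_\infty$. Lemma~\ref{lem:budget} gives $\lambda_\infty\leq\min(a,p,px)$. If $\lambda_\infty=0$, then $\liminf\tau\geq1/p_S\geq\tau_0$. Otherwise, for each $\lambda\in(0,\lambda_\infty)$, Proposition~\ref{pro:lower} gives
\[
\liminf\tau\geq\frac{1+\lambda D_0(\lambda)}{p_S+\lambda_\infty}\geq\frac{p_S+\lambda}{p_S+\lambda_\infty}\,\tau_0.
\]
Let $\lambda\uparrow\lambda_\infty$.
\end{proof}

\section{Numerical Results}
\label{sec:num}
The numbers below are evaluations of the limiting formulas. They are not simulations, and our proofs do not give useful error bounds at these parameter values.

Table~\ref{tab:num} takes $p_S=0.3$, $p=0.6$, $N=2K$ and $c=10^4$. Here $D_0(\lambda)=7/6$ for $\lambda\leq0.477$. The throughput loss is measured against $r=1$ with the same $M$. Giving up about $0.04\%$ of the throughput reduces the energy term of \eqref{eq:intro} from thousands of slots to a fraction of a slot.

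\begin{table}[!t]
\centering
\caption{Energy Term of the Delay versus Number of Copies}
\label{tab:num}
\begin{tabular}{|c|c|c|}
\hline
$r$ & Throughput loss (\%) & $c\,\Phi(r,2)$ (slots)\\ \hline
1 & 0 & 2667\\ \hline
2 & 0.009 & 305\\ \hline
3 & 0.017 & 43.8\\ \hline
4 & 0.026 & 6.73\\ \hline
5 & 0.034 & 1.06\\ \hline
6 & 0.043 & 0.17\\ \hline
\end{tabular}
\end{table}

For the link parameters $p_S=0.3$ and $p=0.9$ used in \cite{maz}, non-cooperation gives $\tau=10/3$. By Corollary~\ref{cor:select}, single-relay selection with bounded $N/K$ cannot improve on this for large $K$. The threshold $B=1$ has $\lambda_1\approx0.649$ and mean delay $11/18$. By Corollary~\ref{cor:tau}, $M\approx0.73c$ relays with $N=2K$ therefore achieve a limiting $\tau$ below $1.48$.

\section{Conclusion}
\label{sec:concl}
For many identical time-switching relays with weak, independent harvests, we found the optimal throughput--delay tradeoff up to a factor $1+o(1)$, in the range stated in Theorem~\ref{thm:main}. The delay is the sum of a wait for the channel and a wait for energy. The second is governed by the product of the battery size and the number of copies of a packet. One packet of memory per relay suffices, and logarithmically many additional relays bring the delay close to that of a mains-powered relay. The theorem does not cover a bounded number of relays, unequal or correlated harvests, or relays that can hand packets to one another or back to the source.

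\appendices
\section{Proof of Lemma \ref{lem:pot}}
\label{app:pot}
Note that $v-u=p-a$. Put $\Delta_0=0$ and $q^*=\lceil\beta\rceil+1$. For $q\geq q^*$, put $\Delta_q=(\omega+q)/p$. For these $q$, \eqref{eq:i} is an equality, and \eqref{eq:ii} reads $a\beta-u/p\leq a(\omega+q)/p$, which is true. For $q=q^*-1,\dots,1$ in turn, let $\Delta_q$ be the largest number satisfying \eqref{eq:i} and \eqref{eq:ii} at $q$. At $q=0$, \eqref{eq:i} holds because $\omega\geq0$.

To check \eqref{eq:ii} at $q=0$, let $B\geq1$ be the least positive index at which \eqref{eq:i} is an equality. Then \eqref{eq:ii} is an equality for $1\leq q<B$. Take the left side minus the right side of \eqref{eq:ii} for each $q<B$, and of \eqref{eq:i} for $q=B$. Average these differences under the stationary law $(x_q)$ of threshold $B$. The terms in $\Delta$ cancel, because $ux_{q-1}=vx_q$ for $1\leq q<B$ and $ux_{B-1}=px_B$. We get
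\[
x_0(a\beta-u\Delta_1-\omega)=\beta\lambda_B-Q_B-\omega,
\]
which is nonpositive by \eqref{eq:support}.

Suppose that some $\Delta_q$ is negative, and take the largest such $q$. Then \eqref{eq:i} is strict at $q$, so \eqref{eq:ii} is an equality and
\[
\omega+q-a\beta=v\Delta_q-u\Delta_{q+1}<0.
\]
For $j=q-1,\dots,0$ in turn, \eqref{eq:ii} now gives $v\Delta_j\leq\omega+j-a\beta+u\Delta_{j+1}<0$. This contradicts $\Delta_0=0$.

Finally, replace each $\Delta_q$ by $\min(\Delta_q,C_0)$. This preserves \eqref{eq:i}, and it preserves \eqref{eq:ii} wherever $\Delta_{q+1}$ is unchanged. If $\Delta_{q+1}$ was larger than $C_0$, then \eqref{eq:i} at $q+1$ gave $\omega+q>pC_0-1$. The new left side of \eqref{eq:ii} is at most $a\beta+(p-a)C_0\leq pC_0-1$, so \eqref{eq:ii} still holds. \hfill$\Box$

\section{Proof of Lemma \ref{lem:conc}}
\label{app:conc}
Fix a set of $L'\leq L$ consecutive slots. Let $Z_i\in\{0,1\}$ be the number of ticks of clock $i$ in it, and fix a real $\theta\neq0$. Define $f_i^k$ as the mean of $e^{\theta Z_i}$ computed as follows. Hold fixed the activation data of relay $i$, its harvest sequence, and the marks it received in sessions $1,\dots,k$. Draw all its later marks independently from the mark law. Thus $f_i^k$ is $\mathcal F_k$-measurable.

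If session $k$ does not start, or if $i$ does not take part in it, then $f_i^k=f_i^{k-1}$. Otherwise $i$ receives one mark, whose conditional law given $\mathcal F_{k-1}$ is the mark law. In both cases,
\[
\E[f_i^k\mid\mathcal F_{k-1}]=f_i^{k-1}.
\]
There are at most $T_0$ sessions, so $f_i^{T_0}=\E[e^{\theta Z_i}\mid\mathcal F_{T_0}]$. By Lemma~\ref{lem:clock},
\[
\E e^{\theta Z_i}=\E f_i^0=1+(e^\theta-1)\nu L'/M'.
\]
Taking $L'=1$ proves the first assertion.

Now take $L'=L$. If session $k$ starts, its set $\mathcal P$ of $m$ participants is $\mathcal F_{k-1}$-measurable. H\"older's inequality gives
\[
\E\Big[\prod_{i\in\mathcal P}(f_i^k)^{1/m}\,\Big|\,\mathcal F_{k-1}\Big]\leq\prod_{i\in\mathcal P}(f_i^{k-1})^{1/m}.
\]
Hence $\prod_{i=1}^{M'}(f_i^k)^{1/m}$ is a supermartingale. Given $\mathcal F_{T_0}$, the $Z_i$ depend only on the fresh marks, so they are conditionally independent. The $f_i^0$ are also independent. Using Jensen's inequality at both ends,
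\begin{align*}
\E e^{\theta Z/m}&\leq\E\prod_i(f_i^{T_0})^{1/m}\leq\E\prod_i(f_i^0)^{1/m}\\
&\leq\prod_i(\E f_i^0)^{1/m}\leq\exp\Big((e^\theta-1)\frac{\nu L}{m}\Big).
\end{align*}
Markov's inequality with $\theta=\log(1+\delta)$ and $\theta=\log(1-\delta)$ bounds each of the two tails by $\exp(-\delta^2\nu L/(3m))$. \hfill$\Box$

\end{document}
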